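# Spectral Recovery at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Can spectral alignment get stuck? Molin et al. (2026) showed that the global minimizers of their alignment loss are spectral embeddings of the target, provided the embedding dimension $d$ is at least the target rank $m$. The loss is nonconvex, so this does not determine what local optimization finds. We prove that when $d\ge m+6m^{1/3}+30$, every second-order critical point is a spectral embedding, and gradient flow reaches one from almost every initialization. The result holds for every target and every number of samples, and it covers the dimensions $m\le128$, $d=192$ used in their world model. Polynomially many spare dimensions are also necessary: for an absolute constant $c>0$, spurious local minima can occur whenever $m\le d\le m+cm^{3/10}$. This growth is caused by the centering of the student's Gram matrix. Without that step, the global minimizers are unchanged, and exactly one spare dimension is needed to exclude spurious local minima.

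## 1 Introduction

Spectral alignment trains an encoder by matching the pairwise similarities of its outputs to a target kernel. It is the objective behind the world model SpecWM (Molin et al., 2026). Its main guarantee is a spectral recovery theorem: an embedding table that minimizes the loss globally is the spectral embedding of the target, up to an orthogonal map and the lengths of its rows. A representation can then be predicted from an eigendecomposition before training.

This prediction is useful only if optimization reaches a global minimum. For unconstrained Gram matching, all local minima are global. Spectral alignment, however, first places each embedding on a sphere and then centers the Gram matrix. The spheres forbid the usual descent directions, and centering hides the mean embedding from the loss.

We study how these two steps interact. Our contributions are:

1. We extend spectral recovery from global minimizers to all second-order critical points, using $O(m^{1/3})$ spare dimensions and no further assumption on the target.
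2. We construct spurious local minima with $\Omega(m^{3/10})$ spare dimensions. The exponent $1/3$ is therefore within $1/30$ of optimal.
3. We show that if the student is not centered, the exact threshold is $d=m+1$.

## 2 Related Work

**Spectral representation learning** describes the optima of self-supervised objectives through eigenvectors of a similarity matrix (HaoChen et al., 2021; Balestriero & LeCun, 2022). Theorem 1 of Molin et al. (2026), which we strengthen, is a result of this kind. We know of no earlier analysis of the local minima of its loss.

**Low-rank landscapes** are well understood for unconstrained Gram matching, where $d=m$ suffices (Ge et al., 2017). The closest results to ours concern the squared-stress, which fits all pairwise squared distances of a point cloud in $\mathbb R^\ell$. It can have spurious local minima in dimension $\ell$ (Song et al., 2025; Criscitiello et al., 2026). Criscitiello (2026) excluded them in dimension $2(\ell+1)$, and Yan & Zhao (2026) in dimension $\ell+1$. These results concern unconstrained objectives and do not cover spectral alignment, for which we show that no bounded number of spare dimensions suffices. Our upper bound borrows from Criscitiello et al. (2026) and McRae (2025) the idea of testing the Hessian on least-squares residuals. Our uncentered result uses the dimension count of Yan & Zhao (2026, Lemma 5.1).

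**Optimization over products of spheres** has mostly been studied for costs linear in the Gram matrix. From that literature we take the device of projecting a common direction onto each tangent space and averaging (Mei et al., 2017; McRae & Boumal, 2024), and the treatment of rank-deficient points (Journée et al., 2010). With unit radii, our uncentered loss is the low-rank nearest correlation matrix problem. Zhang & Wu (2003) and Grubišić & Pietersz (2007) give Lagrange multiplier tests for whether a given critical point of that problem is optimal.

## 3 Preliminaries

Let $C=I-\frac1n\mathbf 1\mathbf 1^\top$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product.

**Targets.** A *target* is a positive semidefinite matrix $K\in\mathbb R^{n\times n}$ with $K\mathbf 1=0$ and positive diagonal. Its rank is $m$. The centered, tempered kernels $K^\alpha$ in the theorem of Molin et al. are targets. Conversely, for $\alpha\in(0,1]$, every target arises up to scale by tempering its own $(1/\alpha)$-th matrix power.

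**The loss.** For a table $H\in\mathbb R^{n\times d}$ with nonzero rows $h_i$, let $X$ have rows $x_i=\sqrt{K_{ii}}\,h_i/|h_i|$, and set
$$\mathcal L_{\rm spec}(H)=\|CXX^\top C-K\|^2 .$$

**Spectral recovery.** For $d\ge m$, let $H_{\rm spec}\in\mathbb R^{n\times d}$ contain the $m$ leading unit eigenvectors of $K$, scaled by the square roots of their eigenvalues and padded with zero columns. Molin et al. (2026, Theorem 1) prove that $\mathcal L_{\rm spec}(H)=0$ if and only if
$$H=\operatorname{diag}(c)\,H_{\rm spec}\,O\qquad\text{for some }c\in\mathbb R^n_{>0}\text{ and orthogonal }O. \tag{1}$$
Condition (1) is equivalent to $XX^\top=K$.

**Critical points.** A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimizer is second-order critical. A local minimizer is *spurious* if it is not global.

## 4 Theoretical Analysis

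We state the results here and prove them in Appendix A.

### 4.1 A few spare dimensions remove all spurious minima

**Theorem 1 (Spectral recovery at second-order critical points).** *Let $K$ be a target of rank $m$, and let $d\ge m+6m^{1/3}+30$. Then the second-order critical points of $\mathcal L_{\rm spec}$ are exactly the tables (1).*

The bound does not involve $n$, the eigenvalues of $K$, or its coherence. For $m\le128$ it is satisfied once $d\ge189$, and SpecWM uses $d=192$.

The proof moves the part of the target that the embedding fails to explain into the weakest embedding directions. All but one of the unexplained components can be chosen with mean zero, and a constant number of spare dimensions handles them. The remaining component accounts for the term $m^{1/3}$.

**Corollary 2 (Recovery by gradient flow).** *Under the assumptions of Theorem 1, for Lebesgue-almost every initial table, the flow $\dot H=-\nabla\mathcal L_{\rm spec}(H)$ converges to a table of the form (1).*

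### 4.2 Polynomially many spare dimensions are necessary

**Theorem 3 (Spurious minima).** *There is an absolute constant $c>0$ such that, for all integers $m\ge1$ and $m\le d\le m+cm^{3/10}$, there is a target of rank $m$ for which $\mathcal L_{\rm spec}$ has a spurious local minimizer in dimension $d$.*

In our examples with $d>m$, the embeddings have a nonzero mean. Descent would require moving almost all of them in a common direction, and the sphere constraints make every such motion too costly.

### 4.3 Without centering, one spare dimension is enough

Because the target is already centered, the loss
$$\mathcal L_{\rm unc}(H)=\|XX^\top-K\|^2$$
has the same global minimizers (1). Its local minimizers behave differently.

**Theorem 4 (Uncentered student).** *If $d\ge m+1$, then for every target of rank $m$, every local minimizer of $\mathcal L_{\rm unc}$ has the form (1). For each $m\ge1$, this fails for some target when $d=m$.*

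Omitting the student's centering therefore lowers the worst-case number of spare dimensions from a power of $m$ to one.

## 5 Conclusion

Spectral recovery does not require an assumption of global optimality once the embedding is slightly wider than the target rank. The number of spare dimensions needed in the worst case lies between constant multiples of $m^{3/10}$ and $m^{1/3}$. We have not determined the exact exponent.

Like the theorem they extend, our results concern free embedding tables and the fully specified spectral loss. They do not cover a network parametrization or the prediction term. The targets we construct for $d>m$ are large and badly conditioned, and we do not claim that they arise in practice.

### AI use statement

This paper, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been machine-checked.

## A Full Proofs

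Section A.1 collects notation and lemmas used throughout. Symbols introduced in later sections are local to them.

### A.1 Optimality conditions

The map $H\mapsto(X,(|h_i|)_i)$ is a diffeomorphism onto $\mathcal M\times\mathbb R^n_{>0}$, where $\mathcal M=\{X:|x_i|^2=K_{ii}\text{ for all }i\}$. The loss depends only on $X$, so we study local minimizers and second-order critical points on $\mathcal M$. A matrix $V$ with rows $v_i$ is *tangent* if $v_i\cdot x_i=0$ for all $i$. Put
$$\bar x=X^\top\mathbf 1/n,\qquad Y=CX,\qquad G=Y^\top Y,\qquad E=YY^\top-K,$$
and let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G$.

The Euclidean gradient of $\|E\|^2$ is $4EX$. Hence $X$ is critical exactly when, for some $\Lambda=\operatorname{diag}(\lambda)$,
$$SX=0,\qquad S:=\Lambda-E. \tag{2}$$
The Hessian on $\mathcal M$ is then that of the Lagrangian $\|E\|^2-2\langle\Lambda,XX^\top\rangle$, restricted to tangent $V$. It equals $4Q(V)$, where
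$$
\begin{aligned}
Q(V)&=\tfrac12\|YV^\top C+CVY^\top\|^2-\langle S,VV^\top\rangle\\
&=\operatorname{tr}(V^\top CVG)+\operatorname{tr}\big((V^\top Y)^2\big)-\langle S,VV^\top\rangle .
\end{aligned}\tag{3}
$$
Since $XX^\top-K$ has zero diagonal and $E=CEC$, equation (2) gives
$$\langle S,K\rangle=\langle S,K-XX^\top\rangle=\langle E,XX^\top-K\rangle=\|E\|^2. \tag{4}$$

**Lemma A.1.** *Let $P^\perp$ project onto $\operatorname{col}(Y)^\perp$, and let $T=P^\perp KP^\perp$. Then $\|T\|\le\|E\|$, and for $0\le\tau\le g_m$,*
$$2\tau\operatorname{tr}T+\sum_{a>m}g_a^2\le\|E\|^2 .$$

*Proof.* We have $T=-P^\perp EP^\perp$, which gives the first claim. The $m$ largest eigenvalues of $YY^\top+\tau P^\perp$ are $g_1,\dots,g_m$, and $K$ has rank $m$. By the Eckart–Young theorem,
$$\sum_{a>m}g_a^2+\tau^2\operatorname{tr}P^\perp\le\|E+\tau P^\perp\|^2=\|E\|^2-2\tau\operatorname{tr}T+\tau^2\operatorname{tr}P^\perp.\qquad\square$$

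**Lemma A.2.** *Let $X$ be critical, with $G\succ0$. Every tangent $V$ can be written as $X\Omega+\mathbf 1t^\top+R$, where $\Omega$ is skew-symmetric, $R^\top\mathbf 1=0$, and the rows $r_i$ of $R$ satisfy*
$$x_i\cdot(t+r_i)=0, \tag{5}$$
$$Q(V)\ge\mathcal R-\big\langle S,(\mathbf 1t^\top+R)(\mathbf 1t^\top+R)^\top\big\rangle,\qquad \mathcal R:=\sum_ir_i^\top Gr_i. \tag{6}$$
*If the right side of (6) is positive for every nonzero pair $(t,R)$ satisfying $R^\top\mathbf 1=0$ and (5), then $X$ is a local minimizer.*

*Proof.* Write $CV=Y(\Omega+\Sigma)+V_\perp$, with $\Omega$ skew-symmetric, $\Sigma$ symmetric and $Y^\top V_\perp=0$. Set $R=Y\Sigma+V_\perp$. This matrix is centered, and $V-X\Omega-R$ has equal rows, which defines $t$. Tangency gives (5).

The matrix $\Omega$ cancels from the first term of (3), which becomes $\mathcal R+\operatorname{tr}((G\Sigma)^2)\ge\mathcal R$. It also drops out of the term in $S$, because $SX=0$. This proves (6).

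Under the last hypothesis, $Q$ is positive definite on a complement of $\{X\Omega:\Omega^\top=-\Omega\}$ in the tangent space. So $X$ is a local minimizer on a submanifold tangent to that complement. Rotations of this submanifold cover a neighborhood of $X$ and preserve the loss. $\square$

Everything in this section also holds for $\mathcal L_{\rm unc}$, with $C$ replaced by $I$. In Lemma A.2 one then takes $t=0$ and drops the condition $R^\top\mathbf 1=0$.

### A.2 Proof of Theorem 1

Let $X$ be second-order critical with $E\ne0$. Rescale $K$ and $X$ so that $\|E\|=1$. Write $E=E_+-E_-$ for its positive and negative parts, and let $\epsilon_\pm=\|E_\pm\|$. Then $\epsilon_+^2+\epsilon_-^2=1$.

We first isolate the one component of the target that centering affects.

**Lemma 1.1.** *There are a matrix $T'$ with $0\preceq T'\preceq T$ and a vector $w$ such that*
$$\langle S,T'\rangle+w^\top Sw=1,\qquad |Cw|\le1,\qquad |w|^2\le\sqrt m\,\epsilon_- .$$

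*Proof.* Write $K=ZZ^\top$ with $Z\in\mathbb R^{n\times m}$, and let $Y^+$ be the pseudoinverse of $Y$. Then
$$Z-XY^+Z=P^\perp Z-\mathbf 1\bar x^\top Y^+Z.$$
After multiplying $Z$ on the right by an orthogonal matrix, we may assume that the row vector $\bar x^\top Y^+Z$ vanishes outside its first entry. Write $Z=[z,Z']$ and set $T'=P^\perp Z'Z'^\top P^\perp$. Since $P^\perp Z'=Z'-XY^+Z'$ and $SX=0$, we have $\langle S,T'\rangle=\langle S,Z'Z'^\top\rangle$.

For the first column, $zz^\top\preceq K\preceq YY^\top+\epsilon_-C$. Hence $z=Y\gamma+\sqrt{\epsilon_-}\,Cu$ for some vectors with $|\gamma|^2+|u|^2\le1$. Set
$$w=z-X\gamma=\sqrt{\epsilon_-}\,Cu-(\bar x\cdot\gamma)\mathbf 1 .$$
Then $w^\top Sw=z^\top Sz$, so the claimed identity follows from (4). Also $|Cw|\le1$.

The matrix $E$ has at most $m$ negative eigenvalues. Therefore
$$n|\bar x|^2=\|X\|^2-\|Y\|^2=-\operatorname{tr}E\le\sqrt m\,\epsilon_-,$$
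and $|w|^2\le\epsilon_-|u|^2+n|\bar x|^2|\gamma|^2\le\sqrt m\,\epsilon_-$. $\square$

We next build tangent directions. Let $\mathcal U$ be spanned by eigenvectors of $G$ with eigenvalues at most $\tau$, and let $P_{\mathcal U}$ project onto it. Put
$$B=YP_{\mathcal U}Y^\top,\qquad\text{so that}\qquad 0\preceq B\preceq\tau C.$$
Choose unit vectors $\xi_i\in\mathcal U$ with $P_{\mathcal U}x_i\in\mathbb R\xi_i$. Let $\Pi$ project onto a subspace of $\mathcal U$ of dimension $p+1\ge2$. Define
$$\psi_i=\Big(1-\frac{|\Pi\xi_i|^2}{p+1}\Big)^{1/2},\quad F_i=\frac{(I-\xi_i\xi_i^\top)\Pi}{\psi_i\sqrt{p+1}},\quad \Psi_{ij}=\langle F_i,F_j\rangle,\quad \Phi=\Psi-\psi\psi^\top .$$
Note that $\|F_i\|=1$ and $(p+1)\psi_i^2\ge p$.

**Lemma 1.2.** *The following hold.*

1. *$0\le1-\Psi_{ij}\le1/p$ and $0\le1-\psi_i\le1/(2p)$. Moreover, $\Phi\succeq0$ and $\Phi_{ii}=1-\psi_i^2\le1/p$.*
2. *$\|ww^\top\circ\Phi\|\le\frac1p\|\Pi M\Pi\|$, where $M=\sum_iw_i^2\xi_i\xi_i^\top$.*
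3. *For every $A\succeq0$,*
$$\langle S,A\rangle\le\langle E,A\circ\Psi-A\rangle+\langle\tau C+B,A\circ\Psi\rangle. \tag{7}$$

*Proof.* The numerators of $F_i$ and $F_j$ have squared norms at least $p$, and their squared distance is at most $2$. The inequality $\big|u/|u|-v/|v|\big|^2\le|u-v|^2/(|u||v|)$ then gives $2(1-\Psi_{ij})\le2/p$. Since $\psi_i\ge p/(p+1)$, we also have $1-\psi_i=(1-\psi_i^2)/(1+\psi_i)\le1/(2p+1)$.

The component of $F_i$ along the unit matrix $\Pi/\sqrt{p+1}$ is $\psi_i$. So $\Phi$ is the Gram matrix of the components of the $F_i$ orthogonal to $\Pi$. These are also the components orthogonal to $\Pi$ of the matrices $-\xi_i\xi_i^\top\Pi/(\psi_i\sqrt{p+1})$. Let $\Phi'$ be the Gram matrix of the latter matrices. Then $0\preceq\Phi\preceq\Phi'$ and $|\Phi'_{ij}|\le|\xi_i^\top\Pi\xi_j|/p$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$\|ww^\top\circ\Phi\|^2\le p^{-2}\sum_{i,j}w_i^2w_j^2(\xi_i^\top\Pi\xi_j)^2=p^{-2}\|\Pi M\Pi\|^2 .$$
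This proves parts 1 and 2.

For part 3, suppose that $V$ is tangent with rows in $\mathcal U$. Then $\operatorname{tr}(V^\top CVG)\le\tau\|CV\|^2$ and $\operatorname{tr}((V^\top Y)^2)\le\|V^\top YP_{\mathcal U}\|^2$. Thus $Q(V)\ge0$ implies
$$\langle\Lambda,VV^\top\rangle\le\langle E+\tau C+B,VV^\top\rangle .$$
By linearity it suffices to treat $A=vv^\top$. Let $V_b$ have $i$-th row $v_iF_ie_b$, for $b=1,\dots,d$. This row lies in $\mathcal U$ and is orthogonal to $\xi_i$, hence to $x_i$. Also $\sum_bV_bV_b^\top=A\circ\Psi$, which has the same diagonal as $A$. Summing the last inequality over $b$ and subtracting $\langle E,A\rangle$ gives (7). $\square$

**Theorem 1 (restated).** *If $d\ge m+6m^{1/3}+30$, the second-order critical points of $\mathcal L_{\rm spec}$ are exactly the tables (1).*

*Proof.* The tables (1) are the zeros of the loss, so it suffices to contradict the assumption $\|E\|=1$. Put $r=m^{1/3}$ and
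$$p=\lceil4r\rceil+12,\qquad j=\lceil r/4\rceil,\qquad l=\lceil7r/4\rceil+15 .$$
Then $p+j+l\le d-m$. Take $\tau=g_{m+l}$, and let $\mathcal U$ be spanned by the eigenvectors of $G$ with indices $m+l,\dots,d$. Thus $\dim\mathcal U\ge p+1+j$. Lemma A.1 gives
$$\|T'\|\le1,\qquad \tau\operatorname{tr}T'\le\tfrac12(1-l\tau^2). \tag{8}$$

Let $\Pi$ project onto the $p+1$ lowest eigenvectors of $M$ in $\mathcal U$, and let $\mu$ be the largest of their eigenvalues. At least $j$ other eigenvalues are $\ge\mu$, and $\operatorname{tr}M=|w|^2$. Therefore
$$\|\Pi M\Pi\|^2\le\mu(|w|^2-j\mu)\le|w|^4/(4j). \tag{9}$$

*The centered components.* Apply (7) with $A=T'$. The term in $E$ is at most $1/p$, and the term in $\tau C$ is at most $\tau\operatorname{tr}T'$. Let $D=I-\operatorname{diag}(\psi)$. Since $BT'=0$,
$$\langle B,T'\circ\Psi\rangle=\langle B,DT'D+T'\circ\Phi\rangle\le\tau\sum_i\big[(1-\psi_i)^2+1-\psi_i^2\big]T'_{ii}\le\frac\tau p\operatorname{tr}T'.$$
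With (8), this gives
$$\langle S,T'\rangle\le\frac12+\frac3{2p}-\frac{l\tau^2}2 . \tag{10}$$

*The remaining component.* Apply (7) with $A=ww^\top$. Here $A\circ\Psi=\hat w\hat w^\top+\Theta$, where $\hat w=\psi\circ w$ and $\Theta=ww^\top\circ\Phi\succeq0$. We have $|\hat w-w|\le\eta:=m^{1/4}/(2p)$ and $|Ew|\le|Cw|\le1$. Hence
$$\hat w^\top E\hat w-w^\top Ew\le2\eta+\eta^2,\qquad \hat w^\top(\tau C+B)\hat w\le2\tau(1+\eta)^2 .$$
By Lemmas 1.1 and 1.2, inequality (9), and $\epsilon_+\epsilon_-\le1/2$,
$$\langle E,\Theta\rangle\le\epsilon_+\|\Theta\|\le\frac{\sqrt m}{4p\sqrt j},\qquad \langle\tau C+B,\Theta\rangle\le\frac{2\tau\sqrt m}p .$$

*Adding the bounds.* Let $\kappa=(1+\eta)^2+\sqrt m/p$. Combine these four estimates with (10) and Lemma 1.1, and use $2\tau\kappa-l\tau^2/2\le2\kappa^2/l$. We obtain
$$1\le\frac12+\Big(\frac3{2p}+\frac{\sqrt m}{4p\sqrt j}\Big)+(2\eta+\eta^2)+\frac{2\kappa^2}l . \tag{11}$$

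The first bracket is at most $(6+2r)/(16r+48)=1/8$. By the AM–GM inequality, $8r+24\ge(32/\sqrt3)\,r^{3/4}$. So $\eta\le1/18$, and $2\eta+\eta^2<1/8$. Finally, $\kappa\le9/8+\sqrt r/4$, and Cauchy–Schwarz gives
$$\kappa^2\le\Big(\frac{81}{64\cdot15}+\frac1{28}\Big)\Big(15+\frac{7r}4\Big)<\frac l8 .$$
The right side of (11) is therefore less than $\frac12+\frac18+\frac18+\frac14=1$, a contradiction. $\square$

### A.3 Proof of Corollary 2

We use two published facts.

- A gradient trajectory of a real-analytic function that stays in a compact set converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point at which the differential has spectral radius greater than one form a null set (Lee et al., 2019).

*Proof.* The loss is analytic and invariant under positive scaling of each row. The flow therefore preserves row norms, exists for all time, and converges to a critical point. Its time-one map is a diffeomorphism of the set of tables with nonzero rows. At a critical point, the differential of this map is $\exp(-\nabla^2\mathcal L_{\rm spec})$. By Theorem 1, it has an eigenvalue greater than one unless the point has the form (1). The second fact finishes the proof. $\square$

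### A.4 Proof of Theorem 3

We begin with the case $d=m$.

**Lemma 3.1.** *For every $m\ge1$, there is a target of rank $m$ for which both $\mathcal L_{\rm spec}$ and $\mathcal L_{\rm unc}$ have a spurious local minimizer with $d=m$.*

*Proof.* Let $\sigma=(1,-1,1,-1)$ and $\sigma'=(1,1,-1,-1)$. For $i\le4$, set $x_i=\sigma_ie_1$ and $z_i=\sigma'_ie_1$. Append the rows $\pm5e_a$, for $a=2,\dots,m$, to both $X$ and $Z$, and let $K=ZZ^\top$.

Both tables are centered, $E\neq0$, and $G=\operatorname{diag}(4,50,\dots,50)$. Equation (2) holds with $S=4I-\sigma\sigma^\top+\sigma'\sigma'^\top\preceq8I$ on the first four indices and $S=0$ elsewhere.

Let $t'$ and $r_i'$ denote the last $m-1$ coordinates of $t$ and $r_i$. By (5), the first coordinate of $t+r_i$ vanishes for $i\le4$, and $2|t'|^2\le\sum_{i>4}|r_i'|^2$. The subtracted term in (6) is thus at most
$$8\sum_{i\le4}|t'+r_i'|^2\le32\sum_i|r_i'|^2\le\tfrac{32}{50}\mathcal R .$$
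If $R=0$, then (5) forces $t=0$. So Lemma A.2 applies to both losses. $\square$

For $d>m$ we work backwards. We choose $S$ first, then a table $X$ with $SX=0$, and finally the target.

**Parameters.** Fix an integer $k\ge2$. Set
$$s=k^{1/12},\qquad \nu=\lceil C_1k^{5/6}\rceil,\qquad \theta=1/\nu,$$
and let $q\ge C_2\nu^4$ be an integer. Here $C_1,C_2\ge10$ are large absolute constants. The constants in $O(\cdot)$ are absolute and do not depend on $C_1$ or $C_2$. With all of these fixed, we take $M$ to be a sufficiently large multiple of $4k\nu^2$, and then take $\rho$ sufficiently large.

**Samples.** There are seven classes of samples, and the multiplier vector $\lambda$ is constant on each.

| Class | Size | Multiplier |
|---|---|---|
| $\mathsf T_\pm$ | $\big(\frac{1-\theta^2}2\pm\theta\big)M$ | $\pm1$ |
| $\mathsf N$ | $\theta^2M$ | $-\nu$ |
| $\mathsf A$ | $k+1$ | $2$ |
| $\mathsf D_\pm$ | $k$ | $\delta_\pm=3s^4-1-\dfrac{(3s^3+s)^2}{2s^2\mp1}$ |
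| $\mathsf B$ | $q+1$ | $\lambda_{\mathsf B}$, chosen in Lemma 3.2 |

Note that $\delta_\pm=O(s^4)$, and that $|\mathsf T_\pm|\ge n/3$ for large $M$. As $M\to\infty$ with $\lambda_{\mathsf B}$ bounded,
$$\bar\lambda:=\tfrac1n\textstyle\sum_i\lambda_i\to\theta,\qquad \frac1n\sum_i\lambda_i^2\to2-\theta^2,\qquad \frac1n\sum_i\lambda_i^3\to2\theta-\nu . \tag{12}$$

Split each of $\mathsf T_\pm$ into $k$ equal *cells*, and each cell into two equal halves. Let $\mathcal V_0$ be the seven-dimensional space of vectors that are constant on each class. We use the following matrices with orthonormal columns.

- $O_\pm$ has one column for each cell of $\mathsf T_\pm$: the normalized difference of the indicators of its two halves.
- $U_\pm$ is a basis of the sum-zero vectors supported on $\mathsf T_\pm$ and constant on cells. It has $k-1$ columns.
- $U_{\mathsf A}$, $U_{\mathsf D_\pm}$ and $U_{\mathsf B}$ are bases of all sum-zero vectors supported on the indicated class.

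Their ranges are orthogonal to each other and to $\mathcal V_0$. Each matrix has rows of equal length on its class. Let $P_*$ project onto the orthogonal complement of $\mathcal V_0$ and all these ranges. It commutes with $\Lambda$ and is supported on $\mathsf T_+\cup\mathsf T_-\cup\mathsf N$, so $\Lambda P_*\preceq P_*$.

**The block with spare dimensions.** The $3\times3$ matrix $\operatorname{diag}(2,1,-1)+\mathbf 1\mathbf 1^\top$ has eigenvalues $\mu_1>2>\mu_2>1>\mu_3$. Its unit eigenvectors are
$$\phi_a\propto\Big(\frac1{\mu_a-2},\frac1{\mu_a-1},\frac1{\mu_a+1}\Big).$$
For $u\in\mathbb R^3$, write $[u]=u_1U_{\mathsf A}+u_2O_++u_3O_-$. Set
$$X_1=\big(\sqrt{\mu_1}\,[\phi_1],\ \sqrt{\mu_2}\,[\phi_2]\big),\qquad S_1=\mu_3[\phi_3][\phi_3]^\top .$$
Then $S_1X_1=0$. On the span of $U_{\mathsf A},O_+,O_-$, the matrix $X_1X_1^\top+S_1-\Lambda$ equals $[\mathbf 1][\mathbf 1]^\top$. It has rank $k$, while $X_1$ has $2k$ columns.

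The last two coordinates of $\phi_1$ and $\phi_2$ form a scaled Cauchy matrix, which is invertible. Hence
$$|t_1|^2=O\big(|O_+^\top X_1t_1|^2+|O_-^\top X_1t_1|^2\big)\qquad\text{for all }t_1\in\mathbb R^{2k}. \tag{13}$$

**Two blocks that penalize relative motion of cells.** Set
$$X_\pm=\sqrt3\,s\,(U_\pm+sU_{\mathsf D_\pm}),\qquad J_\pm=sU_\pm-U_{\mathsf D_\pm},\qquad S_\pm=-J_\pm J_\pm^\top .$$
Then $S_\pm X_\pm=0$. On the span of $U_\pm$ and $U_{\mathsf D_\pm}$,
$$X_\pm X_\pm^\top+S_\pm-\Lambda=\begin{pmatrix}2s^2\mp1&3s^3+s\\3s^3+s&3s^4-1-\delta_\pm\end{pmatrix}\otimes I_{k-1}.$$
By the choice of $\delta_\pm$, this matrix is positive semidefinite of rank $k-1$.

**The block containing the mean.** Let $p\in\mathcal V_0$ equal $5\theta$ outside $\mathsf B$ and a value $p_{\mathsf B}$ on $\mathsf B$. Put $a=p-\lambda$ and
$$S=\frac{pp^\top}{\mathbf 1^\top p}-\frac{aa^\top}{\mathbf 1^\top a}+S_1+S_++S_-+\Lambda P_*,\qquad E=\Lambda-S .$$
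Then $S\mathbf 1=\lambda$, $E\mathbf 1=0$ and $EP_*=0$. The diagonal $e$ of $E$ lies in $\mathcal V_0$. Define
$$\beta=-\operatorname{tr}E,\qquad f=\tfrac12\big(\tfrac\beta n\mathbf 1-e\big),\qquad F=\mathbf 1_{\mathsf B}^\top f,$$
so that $\mathbf 1^\top f=\beta$. A multiple of $f$ will be a column of $X$ and will enforce the row norms. For this we need $Sf=0$.

**Lemma 3.2.** *For large $M$, there are values $\lambda_{\mathsf B}<0$ and $p_{\mathsf B}$, convergent as $M\to\infty$, such that $\lambda^\top f=p^\top f=0$. The quantities $\beta$ and $F$ have positive limits, and $(\beta-F)^2>k\beta$.*

*Proof.* Let $\mathcal E_c$ be the sum of $e_i$ over class $c$. The block $\mathcal V_0$ contributes
$$\lambda_c-\frac{|c|\,p_c^2}{\mathbf 1^\top p}+\frac{|c|\,a_c^2}{\mathbf 1^\top a}$$
to $\mathcal E_c$. The contributions of the other blocks do not depend on $M$. So $\lambda^\top f$ and $p^\top f$ are rational functions of $(\lambda_{\mathsf B},p_{\mathsf B},1/M)$. They are regular at $1/M=0$, where $\mathbf 1^\top p/M=5\theta$ and $\mathbf 1^\top a/M=4\theta$.

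At $1/M=0$ we have $\mathcal E_{\mathsf B}=(q+1)\lambda_{\mathsf B}$. The other totals are then independent of $\lambda_{\mathsf B}$ and $p_{\mathsf B}$, and satisfy
$$\mathcal E_{\mathsf T_\pm}=O(\nu+ks^2),\qquad \mathcal E_{\mathsf N}=O(\nu),\qquad \mathcal E_{\mathsf A}=O(k),\qquad \mathcal E_{\mathsf D_\pm}=O(ks^4).$$
Since $ks^8\le\nu^2$, both $\sum_{c\ne\mathsf B}\mathcal E_c$ and $\Delta:=\sum_{c\ne\mathsf B}(\lambda_c+\theta)\mathcal E_c$ are $O(\nu^2)$. At $1/M=0$, the two required equations read
$$(q+1)\lambda_{\mathsf B}(\lambda_{\mathsf B}+\theta)+\Delta=0,\qquad 5\theta\beta+(p_{\mathsf B}-5\theta)F=0,$$
where $F=-(q+1)\lambda_{\mathsf B}/2$ and $\beta=2F+O(\nu^2)$.

For large $C_2$ we have $|\Delta|/(q+1)\le\theta^2/8$. The first equation then has a simple root $\lambda_{\mathsf B}<-\theta/2$. This gives $F\ge C_2\nu^3/4$. Enlarging $C_2$ if necessary, we get $3F/2<\beta<3F$ and $F>12k$, and hence $(\beta-F)^2>k\beta$. The second equation determines $p_{\mathsf B}$.

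The Jacobian in $(\lambda_{\mathsf B},p_{\mathsf B})$ is triangular with nonzero diagonal. The implicit function theorem extends the solution to small $1/M$, and the strict inequalities persist. $\square$

Let $b=\sqrt{\beta/n}$, and let $L\in\mathbb R^{n\times4}$ be an orthonormal basis of $\mathcal V_0\cap\{\mathbf 1,\mathbf 1_{\mathsf B},\lambda\}^\perp$. Define
$$X=\big(f/b,\ \sqrt\rho\,L,\ X_1,\ X_+,\ X_-,\ \sqrt\rho\,U_{\mathsf B}\big),\qquad K=CXX^\top C-E .$$
The table $X$ has $d=4k+q+3$ columns.

**Lemma 3.3.** *$K$ is a target of rank $3k+q+4$, and $X\in\mathcal M$ is a critical point with positive loss. Moreover, $G\succeq\mu_2I$ and $n\bar x^\top G^{-1}\bar x\le1$.*

*Proof.* *Criticality and row norms.* The vectors $p$ and $a$ are orthogonal to $f$ and to the columns of $L$. With the block identities above, this gives $SX=0$. Also $E\ne0$, because $\beta>0$.

Only the first column of $X$ has a nonzero mean, and that mean is $b$. Therefore $x_i\cdot\bar x=f_i$, and
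$$K_{ii}=|x_i|^2-2f_i+b^2-e_i=|x_i|^2 .$$
Rows outside $\mathsf N$ are nonzero because of $X_1$, $X_\pm$ and $U_{\mathsf B}$. The columns $f,L$ span $\mathcal V_0\cap\{p,\lambda\}^\perp$. If they all vanished on $\mathsf N$, then $\mathbf 1_{\mathsf N}$ would be a combination of $p$ and $\lambda$. This is impossible, since only the zero combination vanishes on both $\mathsf T_+$ and $\mathsf T_-$.

*Positivity and rank.* The matrix $K$ is block diagonal and annihilates $\mathbf 1$ and the range of $P_*$. Its blocks outside $\mathcal V_0$ are positive semidefinite, with ranks $k$, $k-1$, $k-1$ and $q$. It remains to show that $K$ is positive definite on the six-dimensional space $\mathcal V_0\cap\mathbf 1^\perp$, where
$$K=Cff^\top C/b^2+\rho LL^\top-E .$$
For large $\rho$, it suffices to check this on the orthogonal complement of $\operatorname{col}(L)$. That complement is spanned by $v_1=C\lambda/\sqrt n$ and $v_2=C\mathbf 1_{\mathsf B}$.

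As $M\to\infty$, the norms of $v_1$, $v_2$ and $E$ stay bounded. By (12),
$$v_1^\top Ev_1\to(-\nu-2\theta+3\theta^3)+\frac{(2-2\theta^2)^2}{4\theta}=-4\theta(1-\theta^2)<0 .$$
Let $y_j=f^\top v_j/b$. Then $y_1=-\bar\lambda\sqrt\beta$ is bounded, while $y_2=(F-(q+1)\beta/n)/b\to\infty$. The $2\times2$ matrix $(y_iy_j-v_i^\top Ev_j)$ has second diagonal entry tending to infinity. Its determinant divided by $y_2^2$ tends to $4\theta(1-\theta^2)>0$. It is therefore positive definite for large $M$.

*The matrix $G$.* It is block diagonal. Outside the first five columns, its eigenvalues are $\mu_1$, $\mu_2$, $3s^2(1+s^2)$ and $\rho$.

Let $\gamma$ be the squared distance from $Cf/b$ to $\operatorname{col}(L)$. Then $\gamma\ge y_2^2/|v_2|^2\to\infty$ as $M\to\infty$. The inverse of the first block of $G$ has first diagonal entry $1/\gamma$, and tends to $\operatorname{diag}(1/\gamma,0,0,0,0)$ as $\rho\to\infty$. Thus $G\succeq\mu_2I$ and $n\bar x^\top G^{-1}\bar x=\beta/\gamma\le1$. $\square$

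The last lemma shows that the constraints obstruct every translation.

**Lemma 3.4.** *Let $\mathcal J=\|J_+^\top R\|^2+\|J_-^\top R\|^2$. If $(t,R)$ satisfies (5), then*
$$n|t|^2=O(k^{5/6})(\mathcal R+\mathcal J).$$

*Proof.* Let $\ell_i=x_i^\top G^{-1}x_i$. By (5) and Cauchy–Schwarz,
$$(x_i\cdot t)^2\le\ell_i\,r_i^\top Gr_i. \tag{14}$$
Each diagonal block of $G$ contributes to $\ell_i$ an amount that is constant on classes. By Lemma 3.3, the contributions of the first block sum to at most $6$. Those of any other block sum to its number of columns. Hence
$$\sum_i\ell_i\le d+1,\qquad \sum_{i\notin\mathsf B}\ell_i=O(k),\qquad \ell_i=O(k/n)\ \text{ on }\mathsf T_\pm .$$
Let $\ell_i'$ be $\ell_i$ without the contribution of $X_1$. Its sum over $\mathsf T_\pm$ is at most $6+(k-1)/(1+s^2)$, so $\ell'_i=O(k^{5/6}/n)$ there.

Split $t$ into parts $t_0$, $t_1$, $t_\pm$ and $t_\infty$, corresponding to $f/b$, $X_1$, $X_\pm$ and the columns scaled by $\sqrt\rho$.

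*The part $t_0$.* We have $\sum_{i\notin\mathsf B}x_i\cdot t=(\beta-F)t_0/b$. By (14), the square of this sum is $O(k)\mathcal R$. Since $b^2=\beta/n$, Lemma 3.2 gives $nt_0^2=O(\mathcal R)$.

*The parts $t_\pm$.* We have $U_\pm^\top Xt=\sqrt3\,s\,t_\pm$. By (14),
$$3s^2|t_\pm|^2\le\sum_{i\in\mathsf T_\pm}(x_i\cdot t)^2=O(k/n)\mathcal R .$$
This suffices because $k/s^2=k^{5/6}$.

*The part $t_1$.* Fix a sign. For a cell $\alpha\subset\mathsf T_\pm$, let $o$ be its column of $O_\pm$, and let $\xi_\alpha=X^\top o$. This vector is supported on the coordinates of $X_1$, and $\sum_\alpha\xi_\alpha\xi_\alpha^\top\preceq\mu_1I$.

For $i\in\alpha$, we have $x_i=o_i\xi_\alpha+x_i'$, where $x_i'^\top G^{-1}x_i'=\ell_i'$. Let $\bar r_\alpha$ and $\bar r$ be the means of $r_i$ over $\alpha$ and over $\mathsf T_\pm$. Multiplying (5) by $o_i$ and summing over the cell gives
$$-\xi_\alpha\cdot t=\xi_\alpha\cdot\bar r+\xi_\alpha\cdot(\bar r_\alpha-\bar r)+\sum_{i\in\alpha}o_i\,x_i'\cdot r_i .$$
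We square each term on the right and sum over the cells, using $\|R\|^2\le\mathcal R$.

- The first term contributes at most $\mu_1|\bar r|^2=O(1/n)\mathcal R$.
- The second contributes at most $\mu_1\sum_\alpha|\bar r_\alpha-\bar r|^2=O(k/n)\|U_\pm^\top R\|^2$. Since $sU_\pm=J_\pm+U_{\mathsf D_\pm}$, we have $\|U_\pm^\top R\|^2\le2(\mathcal J+\mathcal R)/s^2$.
- The third contributes $O(k^{5/6}/n)\mathcal R$, by Cauchy–Schwarz and the bound on $\ell_i'$.

Thus $|O_\pm^\top X_1t_1|^2=\sum_\alpha(\xi_\alpha\cdot t)^2=O(k^{5/6}/n)(\mathcal R+\mathcal J)$ for both signs. Now apply (13).

*The part $t_\infty$.* By (14), $|Xt|^2\le(d+1)\mathcal R$. The matrix $(L,U_{\mathsf B})$ has orthonormal columns, and the other columns of $X$ do not depend on $\rho$. The triangle inequality and the bounds above give $\rho|t_\infty|^2\le C'(\mathcal R+\mathcal J)$, with $C'$ independent of $\rho$. Take $\rho\ge nC'$. $\square$

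**Theorem 3 (restated).** *For an absolute $c>0$ and all $m\le d\le m+cm^{3/10}$, some target of rank $m$ gives $\mathcal L_{\rm spec}$ a spurious local minimizer.*

*Proof.* Lemma 3.1 covers $d=m$. Otherwise, take $k=d-m+1$ and $q=m-3k-4$. Then $k\le2cm^{3/10}$ and $\nu^4\le(2C_1)^4k^{10/3}$, so $q\ge C_2\nu^4$ if $c$ is small enough. Lemma 3.3 provides a target of rank $m$ and a critical point with positive loss in dimension $d$.

We verify the hypothesis of Lemma A.2. Let $R^\top\mathbf 1=0$, and suppose that (5) holds. We bound the contributions of the parts of $S$ to the subtracted term in (6).

- The matrix $S_1+\Lambda P_*$ is at most $C$, so it contributes at most $\|R\|^2$.
- The matrices $S_\pm$ together contribute $-\mathcal J$.
- The term $-aa^\top/\mathbf 1^\top a$ makes a nonpositive contribution.
- Since $R^\top p=(p_{\mathsf B}-5\theta)R^\top\mathbf 1_{\mathsf B}$, the remaining term contributes
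$$\frac{|(\mathbf 1^\top p)t+R^\top p|^2}{\mathbf 1^\top p}\le11\,\theta n|t|^2+o(1)\|R\|^2\qquad(M\to\infty).$$

Now $\|R\|^2\le\mathcal R/\mu_2$, and $\mu_2>1$ is an absolute constant. Let $c_0=(1-1/\mu_2)/2$. For large $M$, Lemma 3.4 shows that the right side of (6) is at least
$$c_0(\mathcal R+\mathcal J)-11\,\theta n|t|^2\ge\big(c_0-O(1/C_1)\big)(\mathcal R+\mathcal J).$$
For large $C_1$ this is positive unless $R=0$. In that case, Lemma 3.4 gives $t=0$. Hence $X$ is a local minimizer. $\square$

### A.5 Proof of Theorem 4

Here $Y=X$, and $E=XX^\top-K$ has zero diagonal. Let $d\ge m+1$ and $\tau=g_m$. Let $\mathcal U$ be the span of all eigenvectors of $G$ with eigenvalues at most $\tau$, so that $\dim\mathcal U\ge2$.

**Lemma 4.1.** *At a local minimizer of $\mathcal L_{\rm unc}$, we have $\lambda_i\le\tau$ for every $i$. The inequality is strict if $x_i$ is not orthogonal to $\mathcal U$.*

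*Proof.* If $x_i\perp\mathcal U$, apply (3) to $V=e_iv^\top$ for a unit vector $v\in\mathcal U$. This gives $\lambda_i\le v^\top Gv\le\tau$.

Otherwise, rotate the component of $x_i$ in $\mathcal U$. This gives arbitrarily small nonzero $\delta\in\mathcal U$ with $|x_i+\delta|=|x_i|$, so that $x_i\cdot\delta=-|\delta|^2/2$. By (2), replacing $x_i$ with $x_i+\delta$ changes the loss by exactly
$$2\sum_{j\ne i}\big[2E_{ij}\,\delta\cdot x_j+(\delta\cdot x_j)^2\big]=2\delta^\top(G-\lambda_iI)\delta-\tfrac12|\delta|^4 .$$
This would be negative if $\lambda_i\ge\tau$. $\square$

**Theorem 4 (restated).** *For $d\ge m+1$, every local minimizer of $\mathcal L_{\rm unc}$ has the form (1). For $d=m$ this can fail.*

*Proof.* The second claim is Lemma 3.1. For the first, suppose that $X$ is a local minimizer with $E\ne0$. By (4), the largest eigenvalue $\mu$ of $S$ is positive. Let $w$ be a corresponding unit eigenvector. Then $X^\top w=0$.

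If $Xu=0$ for a unit vector $u$, then $wu^\top$ is tangent and $Q(wu^\top)=-\mu<0$. So $X$ has full column rank, and $\tau>0$. Equation (4) and Lemma A.1 now give
$$\|E\|^2=\langle S,T\rangle\le\mu\operatorname{tr}T\le\frac{\mu}{2\tau}\|E\|^2 .$$
In particular, $\mu>\tau$.

We finish with the dimension count of Yan & Zhao (2026). Since $K$ has rank $m$, it annihilates a nonzero vector $v=Xu+cw$, with $u$ in the span of the top $m$ eigenvectors of $G$. Using $K=XX^\top+S-\Lambda$, we get
$$0=v^\top Kv=u^\top G(G-\tau I)u+(\mu-\tau)c^2+\sum_i(\tau-\lambda_i)v_i^2 .$$
All terms are nonnegative, so all vanish. Thus $c=0$, $Gu=\tau u$, and $\lambda_i=\tau$ at some index where $v_i=x_i\cdot u\ne0$. Since $u\in\mathcal U$, this contradicts Lemma 4.1. $\square$
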